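# The number of auxiliary variables in error-bound reformulations of mixed equalities and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic convergence theory of Macconi, Morini and Porcelli for mixed equalities and inequalities asks for a reformulation as a system of equations with a Lipschitz Jacobian and an error bound on a full neighbourhood of a solution. We count the bounded auxiliary variables needed to meet these requirements at all solutions lying over a neighbourhood of a feasible point. Suppose that the data have Lipschitz gradients, that the Mangasarian–Fromovitz condition holds, and that the equalities leave $n\ge2$ degrees of freedom. Then the worst-case number is exactly $1$ for one inequality, $n+1$ for two, and $2n-1$ for three or more. The lower bounds hold for $C^\infty$ convex systems, even if the reformulation is designed with full knowledge of the feasible set. For data and reformulations of class $C^{k-1,1}$, $k\ge2$, the number is exactly $k(n-1)+1$ for three inequalities and at least $(k-1)(n-1)+2$ for two. The main tool is a Sard theorem for critical covectors.

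*Keywords:* Systems of nonlinear equalities and inequalities; Error bound; Slack variables; Lower bounds; Sard's theorem

## 1. Introduction

This paper concerns the feasibility problem
$$C_E(v)=0,\qquad C_I(v)\le 0, \tag{1.1}$$
where $C_E:\mathbb R^p\to\mathbb R^{m_E}$ and $C_I:\mathbb R^p\to\mathbb R^{m_I}$ have locally Lipschitz Jacobians. Simple bounds, if any, are counted among the inequalities. We write $F$ for the solution set and put $n=p-m_E$.

Macconi, Morini and Porcelli [15] rewrite (1.1) as a system $\Theta(x)=0$, $x\in\Omega$, where $\Omega$ is a box, and apply a trust-region Gauss–Newton or Levenberg–Marquardt method. Their Theorem 4.2 gives quadratic convergence to a limit point $x^*$ in the solution set $S$ of the new system. It requires that $\Theta'$ be Lipschitz and that, for some $\alpha>0$,
$$\operatorname{dist}(x,S)\le\alpha\|\Theta(x)\|\quad\text{for all }x\text{ near }x^*, \tag{1.2}$$
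including points outside $\Omega$. The Gauss–Newton version also requires $\Theta'(x^*)$ to have full rank.

Two transformations are used in [15], one with $m_I$ auxiliary variables and one with none. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), neither satisfies (1.2) where an inequality is active. The convergence proof, however, does not depend on how $\Theta$ was obtained. We ask whether some other transformation satisfies its hypotheses, and how many variables it must add.

Condition (1.2) is known to be strong. It makes $S$ a manifold [4] and the constraint $x\in\Omega$ locally redundant [3]. If it is imposed on $\Omega$ only, quadratic convergence is obtained by solving constrained subproblems [10], while projected steps are known to converge linearly [2,3]. These papers take $\Theta$ as given.

Concerning the choice of $\Theta$, squared slack variables give a Jacobian of full row rank when the active gradients are linearly independent, but not under MFCQ alone [6]. Levin, Kileel and Boumal [13] study general smooth parametrizations of constraint sets and their effect on stationary points. Li and Fukuda [14] find an obstruction to linear independence for $C^2$ slack mappings of the exponential cone. Lower bounds on size are well developed for conic lifts [8]. For analytic data, parametrizations by analytic manifolds exist by the uniformization theorem [5]. We know of no earlier bound of the following kind.

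We show that, under MFCQ and for $n\ge2$, the worst-case number of bounded auxiliary variables needed to have a Lipschitz Jacobian and (1.2) at all solutions over a neighbourhood of a feasible point is
$$1\quad\text{if } m_I=1,\qquad n+1\quad\text{if } m_I=2,\qquad 2n-1\quad\text{if } m_I\ge3 .$$
Thus two inequalities can cost more variables than the original problem has degrees of freedom, and three are as expensive as any number. We also treat smoother reformulations. The lower bounds concern the hypotheses of the convergence theorem and do not exclude fast convergence of individual sequences. The constructions show that the bounds are exact and are not intended as algorithms.

The lower bounds rest on a Sard theorem that measures critical values together with their critical covectors. Its proof combines Yomdin's method of polynomial approximation [17] with a symplectic volume estimate. The constructions adapt the self-similar maps of Kaufman [11] and of Hajłasz and Tyson [9], and use Lasry–Lions regularization [12].

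Section 2 defines the reformulations considered. Section 3 proves the lower bounds and Section 4 gives the constructions. The main theorem and its consequences are stated in Section 5, and open questions are listed in Section 6.

*Notations.* The 2-norm is $\|\cdot\|$ and Lebesgue measure is $|\cdot|$. A map is of class $C^{k-1,1}$ if its derivatives of order $k-1$ exist and are locally Lipschitz. Throughout, $k\ge2$, $n\ge2$ and $d=n-1$. For $x=(v,s)\in\mathbb R^p\times\mathbb R^r$ we let $\pi(x)=v$. The components of $C_I$ are denoted by $c_i$, and $\operatorname{epi}h=\{(u,t):t\ge h(u)\}$.

## 2. Preliminaries

MFCQ holds at $v^*\in F$ if $C_E'(v^*)$ has full row rank and its null space contains a vector $\hat w$ with $\nabla c_i(v^*)^T\hat w<0$ for all active $i$.

**Definition 2.1.** A *reformulation* of (1.1) near $v^*$ with $r$ auxiliary variables consists of an open neighbourhood $V$ of $v^*$, a continuous map $\Theta:V\times\mathbb R^r\to\mathbb R^m$ and a closed set $\Omega\subset\mathbb R^{p+r}$ such that
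$$S=\{x\in\Omega\cap(V\times\mathbb R^r):\Theta(x)=0\}$$
is bounded and $\pi(S)=F\cap V$. It is *regular* if (1.2) holds at every $x^*\in S$, with $\alpha$ depending on $x^*$.

The number $m$ of equations is unrestricted, and $\Theta$ may depend on the problem in any way. If $\Omega=\mathbb R^{p+r}$ and $\Theta$ is $C^1$ with a Jacobian of full row rank on $S$, then the reformulation is regular by the inverse function theorem.

The next lemma is essentially due to Behling and Iusem [4]. We prove it because the smoothness class matters here.

**Lemma 2.1.** *If $\Theta$ is of class $C^{k-1,1}$ and (1.2) holds at $x^*\in S$, then near $x^*$ the set $S$ is a $C^{k-1,1}$ submanifold without boundary.*

**Proof.** Let the rows of $W$ be an orthonormal basis of the range of $\Theta'(x^*)$. By the implicit function theorem, $\mathcal M=\{x:W\Theta(x)=0\}$ is such a submanifold near $x^*$, and it contains $S$. Let $x\in\mathcal M$ be close to $x^*$ and let $\bar x$ be a nearest point of $S$. Then
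$$\Theta(x)=(I-W^TW)\bigl(\Theta(x)-\Theta(\bar x)\bigr).$$
Since $(I-W^TW)\Theta'(x^*)=0$, this gives $\|\Theta(x)\|\le\|x-\bar x\|/(2\alpha)$. By (1.2), $x=\bar x$. □

The transformations of [15] keep the simple bounds in $\Omega$. They replace each remaining inequality either by $s_i-c_i(v)=0$ with $s_i\le0$, or by $\max\{c_i(v),0\}^2/2=0$. Hence $S$ is a graph over $F$, or $F$ itself. If MFCQ holds and an inequality is active, the tangent cone of $F$ is not a subspace, so (1.2) fails by Lemma 2.1.

## 3. Lower bounds

We first estimate the nearly critical covectors of a polynomial map. Besides the Tarski–Seidenberg theorem, we use two facts from [7].

- A semialgebraic map on $A\subset\mathbb R^j$ is $C^2$ on an open set $A_0\subset A$ with $|A\setminus A_0|=0$.
- The number of connected components is bounded over any semialgebraic family of sets.

**Lemma 3.1.** *Let $P:\mathbb R^M\to\mathbb R^d$ be a polynomial map of degree at most $k$, let $Q\subset\mathbb R^M$ be a closed coordinate cube of side $\delta$, and let $\epsilon>0$. Let $A$ be the set of $(u,\nu)\in\mathbb R^d\times\mathbb R^d$, $\|\nu\|\le1$, for which some $x\in Q$ satisfies*
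$$\|u-P(x)\|\le\epsilon\delta,\qquad\|P'(x)^T\nu\|\le\epsilon. \tag{3.1}$$
*Then $|A|\le C(\epsilon\delta)^d$, where $C$ depends only on $M$, $d$ and $k$.*

**Proof.** For $(u,\nu)\in A$, let $x(u,\nu)$ be the lexicographically smallest $x\in Q$ satisfying (3.1). This map is semialgebraic, hence $C^2$ on an open set $A_0$ of full measure in $A$. Regard $e=u-P(x)$ and $\xi=P'(x)^T\nu$ as functions of $(u,\nu)$. On $A_0$ we have $\nu^T\mathrm du=\xi^T\mathrm dx+\nu^T\mathrm de$, and exterior differentiation gives
$$\sum_{i=1}^d\mathrm d\nu_i\wedge\mathrm du_i=\sum_{j=1}^M\mathrm d\xi_j\wedge\mathrm dx_j+\sum_{i=1}^d\mathrm d\nu_i\wedge\mathrm de_i. \tag{3.2}$$

Each of the $M+d$ pairs $(\xi_j,x_j)$, $(\nu_i,e_i)$ takes values in a rectangle of area at most $4\epsilon\delta$. For a choice $\mathcal J$ of $d$ of these pairs, let $G_{\mathcal J}:A\to\mathbb R^{2d}$ be the map that lists them. Its range has measure at most $(4\epsilon\delta)^d$. The $d$th exterior power of (3.2) yields
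$$1\le\sum_{\mathcal J}|\det G_{\mathcal J}'|\quad\text{on }A_0. \tag{3.3}$$

A point of $A_0$ at which $\det G_{\mathcal J}'\neq0$ is isolated in its fibre of $G_{\mathcal J}$. The fibres form one semialgebraic family, parametrized by $P$, $Q$, $\epsilon$ and the value of $G_{\mathcal J}$. Therefore each fibre has at most $C_0(M,d,k)$ isolated points. By the area formula,
$$\int_{A_0}|\det G_{\mathcal J}'|\le C_0(4\epsilon\delta)^d .$$
Integrating (3.3) completes the proof. □

The following is the Sard theorem that we need. For $d=\ell=1$ it reduces to the scalar case of the theorem of Bates [1].

**Lemma 3.2.** *Let $U\subset\mathbb R^M$ be open, let $\phi:U\to\mathbb R^d$ be of class $C^{k-1,1}$ with $\operatorname{rank}\phi'\ge\kappa$ on $U$, and let $\ell\ge1$. If $M\le kd+(\ell-1)\kappa$, then*
$$Z(\phi)=\{(\phi(x),N):\ x\in U,\ N\in\mathbb R^{\ell\times d},\ N\phi'(x)=0\}$$
*has measure zero in $\mathbb R^d\times\mathbb R^{\ell\times d}$.*

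**Proof.** The case $M=0$ is trivial. Otherwise it suffices to consider $x$ in a closed cube $Q_0\subset U$ and matrices $N$ whose rows have norm at most one. Below, $C$ denotes constants independent of $\delta$ and $Q$.

Split $Q_0$ into congruent cubes $Q$ of side $\delta\le1$. Let $\eta(Q)$ be the infimum of the numbers $\eta>0$ for which a polynomial map $P$ of degree at most $k$ satisfies
$$\|\phi-P\|\le\eta\delta^k,\qquad\|\phi'-P'\|\le\eta\delta^{k-1}\qquad\text{on }Q.$$

Suppose that $x\in Q$ and $N\phi'(x)=0$, and let $\nu_1^T,\dots,\nu_\ell^T$ be the rows of $N$. By Lemma 3.1 with $\epsilon=\eta\delta^{k-1}$, the pair $(\phi(x),\nu_1)$ lies in a set, depending only on $Q$, of measure at most $C\eta(Q)^d\delta^{kd}$.

Let $x_Q$ be the centre of $Q$. Each remaining row satisfies $\|\phi'(x_Q)^T\nu_i\|\le C\delta$. If $\kappa\ge1$, the $\kappa$th singular value of $\phi'$ is bounded away from zero on $Q_0$. Hence, for any $\kappa\ge0$, each such row lies in a set of measure at most $C\delta^\kappa$. The contribution of $Q$ to $Z(\phi)$ therefore has measure at most
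$$C\eta(Q)^d\delta^{kd+(\ell-1)\kappa}\le C\eta(Q)^d|Q|.$$

Let $\eta_\delta$ be the step function equal to $\eta(Q)$ on $Q$. The total measure is at most $C\int_{Q_0}\eta_\delta^d$. Taylor expansion of order $k-1$ shows that $\eta_\delta$ is bounded independently of $\delta$. By Rademacher's theorem, the derivatives of order $k-1$ of $\phi$ are differentiable at almost every $x$. At such a point, Taylor expansion of order $k$ gives $\eta_\delta(x)\to0$ as $\delta\to0$. The integral tends to zero by dominated convergence. □

We now construct the hard systems. They are small perturbations of two or three copies of one convex constraint, with corners of every orientation accumulating on a set of positive measure in the boundary.

Let $\ell\in\{1,2\}$. Let $K\subset\mathbb R^d$ be a compact nowhere dense set that meets every neighbourhood of $0$ in positive measure, for instance a product of suitable Cantor sets. Take a sequence $(\hat u_j,N_j)$ dense in $K\times\mathbb R^{\ell\times d}$.

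Choose inductively pairwise disjoint closed balls that do not meet $K$, with centres $u_j$ and radii $\delta_j$, such that $\|u_j-\hat u_j\|\le1/j$. This is possible because $K$ is nowhere dense and the earlier balls miss a neighbourhood of $\hat u_j$. Then
$$\text{every point of }K\times\mathbb R^{\ell\times d}\text{ is the limit of a subsequence of }(u_j,N_j). \tag{3.4}$$

Let $\zeta$ be a $C^\infty$ function supported in the unit ball and equal to one near $0$. Define $g:\mathbb R^d\to\mathbb R^\ell$ by
$$g(u)=\sum_{j\ge1}\epsilon_j\,\zeta\bigl((u-u_j)/\delta_j\bigr)\,N_j(u-u_j),$$
where $\epsilon_j>0$ is so small that the derivatives of the $j$th term up to order $j+1$ have norm at most $2^{-j}$. Then $g$ is $C^\infty$, it vanishes on $K$, and $g(u_j)=0$, $g'(u_j)=\epsilon_jN_j$.

For $v=(u,t,v_E)\in\mathbb R^d\times\mathbb R\times\mathbb R^{m_E}$, consider the system
$$v_E=0,\qquad\|u\|^2-t\le0,\qquad\|u\|^2-t+g_i(u)\le0,\quad i=1,\dots,\ell. \tag{3.5}$$
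It has $\ell+1$ convex $C^\infty$ inequalities. The origin is feasible, and MFCQ holds at every feasible point with $\hat w$ along the $t$-axis.

**Theorem 3.1.** *Every regular $C^{k-1,1}$ reformulation of (3.5) near the origin satisfies*
$$r\ge(k-1)d+2\quad\text{if }\ell=1,\qquad r\ge kd+1\quad\text{if }\ell=2.$$

**Proof.** Let $V_0$ be an open ball about $0$ whose closure lies in $V$. The set $S_0=S\cap\pi^{-1}(\overline{V_0})$ is compact and $\pi(S_0)\supset F\cap V_0$. The set $K_0=\{u\in K:(u,\|u\|^2,0)\in V_0\}$ has positive measure.

Fix $u\in K_0$ and $N\ne0$. By (3.4) we may pass to a subsequence with $(u_j,N_j)\to(u,N)$. For large $j$, the point $v_j=(u_j,\|u_j\|^2,0)$ lies in $F\cap V_0$, and all inequalities are active there. Choose $x_j\in S_0$ over $v_j$. Along a further subsequence, $x_j\to x\in S_0$.

By Lemma 2.1, $S$ is a manifold near $x$. Each function $c_i\circ\pi$ attains its maximum over $S$ at $x_j$. Hence, for large $j$, all tangent vectors $(\dot u,\dot t,\dot v_E,\dot s)$ of $S$ at $x_j$ satisfy
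$$\dot v_E=0,\qquad\dot t=2u_j^T\dot u,\qquad\epsilon_jN_j\dot u=0.$$
Divide the last equation by $\epsilon_j$ and pass to the limit. All tangent vectors of $S$ at $x$ then satisfy
$$\dot v_E=0,\qquad\dot t=2u^T\dot u,\qquad N\dot u=0. \tag{3.6}$$

Let $M$ be the dimension of $S$ at $x$, and let $\kappa$ be the rank of the map $(\dot u,\dot t,\dot v_E,\dot s)\mapsto\dot u$ on the tangent space. By (3.6), its kernel lies in $\{0\}\times\mathbb R^r$ and its range lies in the null space of $N$. Thus
$$M\le r+\kappa,\qquad\kappa\le d-1.$$
Choose a $C^{k-1,1}$ parametrization of a neighbourhood of $x$ in $S$, so small that its $u$-component $\phi$ satisfies $\operatorname{rank}\phi'\ge\kappa$ throughout.

Suppose that the assertion is false. If $\ell=1$, then $r\le(k-1)d+1$ and so $M\le kd$. If $\ell=2$, then $r\le kd$ and so $M\le kd+\kappa$. In both cases $|Z(\phi)|=0$ by Lemma 3.2.

As $(u,N)$ varies, countably many of these neighbourhoods cover all the points $x$ obtained. By (3.6), the corresponding sets $Z(\phi)$ cover $K_0\times(\mathbb R^{\ell\times d}\setminus\{0\})$. This set has positive measure, a contradiction. □

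The proof uses (1.2) only on a compact subset of $S$ whose projection is a neighbourhood of $0$ in $F$. In particular, the bounds remain valid if (1.2) is assumed at just one point $x^*$ over $0$, provided that neighbourhoods of $x^*$ in $S$ project onto neighbourhoods of $0$ in $F$.

## 4. Reformulations attaining the bounds

Throughout this section, (1.1) has $C^{k-1,1}$ data and satisfies MFCQ at $v^*$. We discard the inactive inequalities. If none remains, $\Theta=C_E$ is regular with $r=0$, so assume that one is active.

Let $(u,t)\in\mathbb R^d\times\mathbb R$ be linear coordinates of the orthogonal projection of $v-v^*$ onto the null space of $C_E'(v^*)$, with the $t$-axis along $\hat w$. Then $(u,t,C_E(v))$ are local coordinates near $v^*$. By the implicit function theorem, $F$ is locally given by
$$C_E(v)=0,\qquad t\ge h(u)=\max_ih_i(u), \tag{4.1}$$
where the $h_i$ are $C^{k-1,1}$ and $h_i(0)=0$. After multiplication by a cutoff function, we may take them to be compactly supported on $\mathbb R^d$.

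It therefore suffices to find a reformulation $\Psi(u,t,s)=0$ of $t\ge h(u)$ near $0$ whose Jacobian has full row rank at its zeros. Then $\Theta=(C_E,\Psi)$ has the same property, with $\Omega=\mathbb R^{p+r}$.

Both constructions use the following grid. For an integer $q\ge2$, put $\rho=1/(2q)$ and split $B=[-1,1]^r$ into $q^r$ congruent cubes with centres $z_0,z_1,\dots$. The cubes $B_i=z_i+\rho B$ are pairwise disjoint and lie in the interior of $B$. Choose $C^\infty$ functions $0\le\chi_i\le1$, equal to one near $B_i$, with pairwise disjoint supports in the interior of $B$.

**Theorem 4.1.** *Under the assumptions of this section, and for any $m_I$, there is a regular $C^{k-1,1}$ reformulation near $v^*$ with $r=kd+1$ whose Jacobian has full row rank on $S$.*

**Proof.** Take $q>2^{kd}$, $b=\rho^{-k}$ and $J=b^d$, so that $J<q^r$. Split $D=[-1,1]^d$ into the cubes $a_i+D/b$, $i=1,\dots,J$.

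Let $L$ be a Lipschitz constant of the function in (4.1), and put $\Lambda=4L\sqrt d+1$. We carry out the construction simultaneously for all $L$-Lipschitz functions $h$ on $\mathbb R^d$ with $h(0)=0$. They satisfy $|h|\le\Lambda/4$ on $D$. Define
$$h^{(i)}(u)=b\bigl(h(a_i+u/b)-h(a_i)\bigr),\qquad A_i^h(u,t)=\bigl(a_i+u/b,\ h(a_i)+t/b\bigr).$$
The function $h^{(i)}$ belongs to the same class. The map $A_i^h$ sends $\operatorname{epi}h^{(i)}$ onto $\operatorname{epi}h$ and divides heights above the graph by $b$.

Let $w=(0,\Lambda)$ and $R=D\times[\Lambda,(2b+1)\Lambda]$. Since $r\ge d+1$, there is a $C^\infty$ map $\omega:\mathbb R^r\to R$ with $\omega(B_0)=R$. Set
$$\phi_0^h=w+\chi_0(\omega-w)+\sum_{i=1}^J\chi_i\,(A_i^hw-w).$$
Its values lie in $R\subset\operatorname{epi}h$ or on the segments from $A_i^hw$ to $w$. These segments also lie in $\operatorname{epi}h$. Indeed, along each of them $t$ increases by at least $\Lambda-\Lambda/4-\Lambda/b\ge\Lambda/4\ge L\|a_i\|$.

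Define $\phi_{j+1}^h=\phi_0^h$ outside $B_1\cup\dots\cup B_J$, and
$$\phi_{j+1}^h(z_i+\rho y)=A_i^h\,\phi_j^{h^{(i)}}(y),\qquad y\in B,\quad1\le i\le J. \tag{4.2}$$
By induction, every $\phi_j^h$ is $C^\infty$, takes values in $\operatorname{epi}h$, and equals $w$ near the boundary of $B$ and outside $B$.

Since $b\rho^k=1$, the derivatives of order $k$ are bounded independently of $j$ and $h$. Moreover $\sup_{h,s}\|\phi_{j+1}^h(s)-\phi_j^h(s)\|=O(b^{-j})$. Hence $\phi_j^h$ converges uniformly to a $C^{k-1,1}$ map $\phi^h$ with values in $\operatorname{epi}h$. The limit equals $\omega$ on $B_0$ and satisfies (4.2) without the subscripts $j$, $j+1$.

We claim that, for every $j\ge0$,
$$\phi^h(B)\supset\{(u,t):u\in D,\ 2\Lambda b^{-j}\le t-h(u)\le2\Lambda b^{1-j}\}.$$
For $j=0$ the right-hand side is contained in $R$, and the induction step follows from (4.2). As $\phi^h(B)$ is compact, it contains all $(u,t)$ with $u\in D$ and $0\le t-h(u)\le2\Lambda b$.

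Finally, let $\Psi(u,t,s)=(u,t)-\phi^h(s)$ for $\|u\|_\infty<1$, $|t|<1$. Its zeros project onto the points of this region with $t\ge h(u)$. They have $s\in B$, because $w$ lies outside the region. The derivative of $\Psi$ with respect to $(u,t)$ is the identity. □

For two inequalities and $k=2$, fewer variables suffice. The idea is to use a family of hypersurfaces in $u$-space that are tangent to the level sets of $h_1-h_2$. The next lemma provides a family that realizes all values and slopes in a fixed range, with a small derivative in the parameter $s$.

**Lemma 4.1.** *Let $r=d+2$. There are $\rho\in(0,1)$, a function $f(a,s)$ on $\mathbb R^{d-1}\times\mathbb R^r$ with bounded and globally Lipschitz gradient, and a $C^{1,1}$ function $\lambda:\mathbb R^r\to[0,1]$ equal to one outside $B$, with the following property. For all $a\in\mathbb R^{d-1}$, $\beta\in[-1,1]$, $\sigma\in[-1,1]^{d-1}$ and $j\ge0$, there is a segment $\Gamma\subset B$ on which $\lambda$ takes the values $0$ and $\rho^{2j}$, and on which*
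$$f(a,s)=\beta,\qquad\|\nabla_af(a,s)-\sigma\|_\infty\le\rho^j,\qquad\|\nabla_sf(a,s)\|\le\rho^{j-1}. \tag{4.3}$$

**Proof.** Let $\varphi_1,\dots,\varphi_J$ be all the functions
$$\beta'+\sum_{l=1}^{d-1}\sigma_l'\sin(a_l+\vartheta_l)$$
with $\beta'\in\frac{\rho^2}2\mathbb Z\cap[-2d,2d]$, $\sigma_l'\in\frac\rho2\mathbb Z\cap[-2,2]$ and $\vartheta_l\in\{0,\pi/2\}$. Since $J=O(q^{d+1})$, we can fix $q$ with $J<q^r$.

Given $a,\beta,\sigma$ as in the statement, choose $\vartheta_l$ so that $|\cos(a_l+\vartheta_l)|\ge1/2$, then choose $\sigma'_l$, and then $\beta'$. This gives an index $i$ with
$$|\beta-\varphi_i(a)|\le\rho^2/2,\qquad\|\sigma-\nabla\varphi_i(a)\|_\infty\le\rho/2. \tag{4.4}$$

Write $y^0=(s-z_0)/\rho$ and set
$$f_0=\chi_0\,y^0_1+\sum_{i=1}^J\chi_i\,\varphi_i(a),\qquad\lambda_0=1-\chi_0\cos^2(\pi y^0_2/2)-(1-\rho^2)\sum_{i=1}^J\chi_i .$$
Let $(f_{j+1},\lambda_{j+1})=(f_0,\lambda_0)$ for $s\notin B_1\cup\dots\cup B_J$. For $y\in B$ and $1\le i\le J$, let
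$$f_{j+1}(a,z_i+\rho y)=\varphi_i(a)+\frac{\rho^2}2f_j(a/\rho,y),\qquad\lambda_{j+1}(z_i+\rho y)=\rho^2\lambda_j(y). \tag{4.5}$$
These functions are $C^\infty$, because $(f_j,\lambda_j)=(0,1)$ for $s$ near the boundary of $B$.

The recursion gives $\|f_{j+1}\|_{C^2}\le C+\frac12\|f_j\|_{C^2}$, and it does not increase the $C^2$ norm of $\lambda_j$. Both sequences converge uniformly at a geometric rate. The limits $f,\lambda$ therefore have the stated smoothness. They agree with $f_0,\lambda_0$ for $s\in B_0$, and they satisfy (4.5) without the subscripts $j$, $j+1$.

For $j=0$, take $\Gamma=\{z_0+\rho(\beta,y_2,0,\dots,0):0\le y_2\le1\}$. On it $f=\beta$, $\nabla_af=0$, $\|\nabla_sf\|=1/\rho$ and $\lambda=\sin^2(\pi y_2/2)$.

For the induction step, choose $i$ as in (4.4). Let $\tilde\Gamma$ be the segment of level $j$ for the data
$$a/\rho,\qquad2(\beta-\varphi_i(a))/\rho^2,\qquad2(\sigma-\nabla\varphi_i(a))/\rho .$$
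By (4.5), $f=\beta$ on $\Gamma=z_i+\rho\tilde\Gamma$. The two norms in (4.3) are multiplied by $\rho/2$ and $\lambda$ is multiplied by $\rho^2$. Hence $\Gamma$ is a segment of level $j+1$. □

We also need a smooth majorant of an absolute value. It is obtained by Lasry–Lions regularization [12].

**Lemma 4.2.** *Let $G$ be a bounded function on a Euclidean space with globally Lipschitz gradient, and let $\epsilon>0$. There is a $C^{1,1}$ function $\tau$ with $|G|\le\tau\le|G|+\epsilon\|\nabla G\|^2$.*

**Proof.** For some $L>0$ and all $x,y$,
$$|G(y)|\le|G(x)|+\|\nabla G(x)\|\,\|y-x\|+L\|y-x\|^2 .$$
Put $\mu=L+1/(4\epsilon)$ and
$$H(z)=\sup_y\{|G(y)|-\mu\|y-z\|^2\},\qquad\tau(x)=\inf_z\{H(z)+2\mu\|z-x\|^2\}.$$
Taking $y=x$ gives $\tau(x)\ge|G(x)|$. Taking $z=x$ gives $\tau(x)\le H(x)\le|G(x)|+\epsilon\|\nabla G(x)\|^2$.

The function $\tilde H=H+\mu\|\cdot\|^2$ is convex and finite, and
$$\tau(x)=\inf_z\{\tilde H(z)+\mu\|z-2x\|^2\}-2\mu\|x\|^2 .$$
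The infimum is a Moreau envelope of a convex function, evaluated at $2x$, so it has a Lipschitz gradient. □

**Theorem 4.2.** *Under the assumptions of this section with $k=2$ and $m_I=2$, there is a regular $C^{1,1}$ reformulation near $v^*$ with $r=d+2$ whose Jacobian has full row rank on $S$.*

**Proof.** Put $h_2=h_1$ if only one inequality is active. Replacing $t$ by $t-(h_1+h_2)(u)/2$ turns the inequality in (4.1) into $t\ge|g(u)|$, where now $g=(h_1-h_2)/2$. We work in the region $\|u\|_\infty<1$, $|t|<1$.

Take $\rho,f,\lambda$ from Lemma 4.1, and choose $\epsilon>0$ with $\epsilon d\sup\|\nabla g\|^2\le\rho^4$. For $l=1,\dots,d$, write $u=(a,u_l)$, where $a$ collects the other coordinates. Let $G_l(a,s)=g(a,f(a,s))$, with $f$ in the $l$th position, and let $\tau_l$ be given by Lemma 4.2 for $G_l$ and $\epsilon$. Define
$$\Psi_l(u,t,s)=\bigl(u_l-f(a,s),\ t-\tau_l(a,s)-\lambda(s)\bigr).$$
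At a zero of $\Psi_l$ we have $t\ge\tau_l\ge|g(u)|$. For $s\notin B$, the second component is at most $t-1<0$.

Conversely, fix $u$ and choose $l$ maximizing $|\partial_lg(u)|$. Let $\beta=u_l$ and $\sigma=-\nabla_ag(u)/\partial_lg(u)$, with $\sigma=0$ if $\nabla g(u)=0$. On the segment $\Gamma$ of level $j$ from Lemma 4.1,
$$G_l=g(u),\qquad\nabla G_l=\partial_lg(u)\,\bigl(\nabla_af-\sigma,\ \nabla_sf\bigr).$$
By (4.3) and the choice of $\epsilon$, it follows that $0\le\tau_l-|g(u)|\le\rho^{2j+2}$ on $\Gamma$.

Thus $\tau_l+\lambda-|g(u)|$ is at most $\rho^{2j+2}$ at one point of $\Gamma$ and at least $\rho^{2j}$ at another, so it takes all values in between. Letting $j$ vary and using the compactness of $B$, we find a zero of $\Psi_l$ over $(u,t)$ whenever $0\le t-|g(u)|<1$.

It remains to merge the $d$ systems. Let $s^l=(4l,0,\dots,0)$. Choose $C^\infty$ functions $0\le\psi_l\le1$, equal to one near $B+s^l$, with disjoint supports, and set
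$$\Psi(u,t,s)=\sum_{l=1}^d\psi_l(s)\Psi_l(u,t,s-s^l)+\Bigl(1-\sum_{l=1}^d\psi_l(s)\Bigr)(0,-1).$$
The second component is negative when $s$ lies outside the cubes $B+s^l$. Hence the zeros of $\Psi$ are the translated zeros of the $\Psi_l$, and they form a bounded set. At a zero with $s\in B+s^l$, the derivative of $\Psi$ with respect to $(u_l,t)$ is the identity. □

## 5. The main result and its consequences

Fix $m_E\ge0$. Let $r_k(n,m_I)$ be the least $r$ with the following property: every system (1.1) with $C^{k-1,1}$ data, $p=n+m_E$ variables and $m_I$ inequalities has, near each feasible point satisfying MFCQ, a regular $C^{k-1,1}$ reformulation with at most $r$ auxiliary variables.

**Theorem 5.1.** *Let $n\ge2$. In the smoothness class used in [15],*
$$r_2(n,1)=1,\qquad r_2(n,2)=n+1,\qquad r_2(n,m_I)=2n-1\quad(m_I\ge3).$$
*For every $k\ge2$,*
$$r_k(n,1)=1,\qquad r_k(n,m_I)=k(n-1)+1\quad(m_I\ge3),$$
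$$(k-1)(n-1)+2\le r_k(n,2)\le k(n-1)+1 .$$

**Proof.** For one active inequality, $\Theta=(C_E(v),c_1(v)+s^2)$ has full row rank at its zeros over a small neighbourhood of $v^*$. The value $r=0$ is excluded by Lemma 2.1. The other lower bounds follow from Theorem 3.1, repeating an inequality if $m_I>3$. The other upper bounds are Theorems 4.1 and 4.2. □

The reformulations of Section 4 meet the smoothness, error bound and rank hypotheses of [15, Theorem 4.2] at every solution, for both methods. With fewer variables, the smoothness or the error bound must fail for some system.

Since (3.5) does not depend on $k$, this system has no regular $C^\infty$ reformulation with any number of auxiliary variables, even with two inequalities. Also, $r_2(n,2)$ is unbounded in $n$. Hence no rule that adds a fixed number of variables per inequality gives regular $C^{1,1}$ reformulations of all systems satisfying MFCQ.

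The theorem also measures the difference between (1.2) and the error bound restricted to $\Omega$. Under MFCQ, the slack transformation satisfies the restricted bound by Robinson's theorem [16]. For three inequalities, three variables thus suffice for the restricted bound, while (1.2) can require $2n-1$.

The obstruction applies to any iteration whose steps are controlled by the residual.

**Corollary 5.1.** *Consider a $C^{k-1,1}$ reformulation of (3.5) near the origin with fewer auxiliary variables than Theorem 3.1 requires. Then there is $x^*\in S$ such that no map $x\mapsto x_+$ satisfies*
$$\|x_+-x\|\le C\|\Theta(x)\|,\qquad\operatorname{dist}(x_+,S)\le\gamma\operatorname{dist}(x,S)$$
*on a full neighbourhood of $x^*$, with constants $C$ and $\gamma<1$.*

**Proof.** The two inequalities imply (1.2) with $\alpha=C/(1-\gamma)$, and (1.2) fails at some solution by Theorem 3.1. □

The function $g$ in (3.5) is not analytic, but the obstruction persists for polynomial data as a loss of uniformity. Let $g^j$ be polynomial maps with $g^j(0)=0$ that converge to $g$ in $C^2$ on the unit ball. Let $F_j$ be the solution set of (3.5) with $g^j$ in place of $g$.

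**Corollary 5.2.** *Let $r$ be smaller than the bound of Theorem 3.1, and let $V$ be an open ball about $0$ of radius at most one. There is no sequence of reformulations $\Theta_j:V\times\mathbb R^r\to\mathbb R^m$ of the sets $F_j$, with solution sets $S_j$ and fixed $m$, such that:*

(i) *the sets $S_j$ are uniformly bounded;*

(ii) *the maps $\Theta_j$ are uniformly bounded in $C^{k-1,1}$ on bounded sets;*

(iii) *$\operatorname{dist}(x,S_j)\le\alpha\|\Theta_j(x)\|$ whenever $\operatorname{dist}(x,S_j)<\rho_0$, with $\alpha,\rho_0>0$ independent of $j$.*

**Proof.** Along a subsequence, $\Theta_j$ converges locally uniformly to a $C^{k-1,1}$ map $\Theta$, and $\overline{S_j}$ converges in the Hausdorff metric to a compact set $\Omega$. Put $S=\Omega\cap(V\times\mathbb R^r)$. Then $\Theta=0$ on $S$.

Within $\{v_E=0\}$ and over the unit ball, the sets $F_j$ are epigraphs of uniformly convergent functions. Together with (i), this gives $\pi(S)=F\cap V$. For $x$ near a point of $S$,
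$$\operatorname{dist}(x,S)=\lim_j\operatorname{dist}(x,S_j)\le\alpha\|\Theta(x)\|.$$
So $(V,\Theta,\Omega)$ is a regular reformulation of (3.5), which contradicts Theorem 3.1. □

## 6. Conclusions and perspectives

We have determined how many bounded auxiliary variables are needed, in the worst case under MFCQ, to bring a system of equalities and inequalities locally within the smoothness and error bound hypotheses of [15]. For $n\ge2$ the answer is $1$, $n+1$ or $2n-1$, according to whether there are one, two or at least three inequalities. Apart from the first case, the count depends on the dimension of the problem, and no choice of residual function removes this dependence.

For two inequalities with $k\ge3$ and $n\ge3$, our bounds do not meet. Lemma 4.2 is specific to Lipschitz gradients, and we do not know whether $(k-1)(n-1)+2$ variables suffice. The exact count for a fixed analytic system is also not settled here, nor is the count when the error bound is required only on a box.
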